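# A short convergence proof for the stochastic recursive quadratic programming method

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Ruszczyński's 1984 theorem that recursive quadratic programming with averaged stochastic gradients converges to the Kuhn–Tucker set with probability one. The assumptions are his: Lipschitz gradients, a bounded region for the iterates, bounded and regular linearized constraints, Kuhn–Tucker values that fill no interval, and the Kushner–Clark conditions on steps and noise. His lower bound on the filter gain is relaxed. The proof rests on three one-step inequalities. It needs no stability theory of quadratic programs, no general convergence theorem and no limiting differential equation.

## 1. Introduction

We are concerned with the smooth, possibly nonconvex problem

$$
\text{minimize } F(x)\quad\text{subject to}\quad g_i(x)\le 0\ \ (1\le i\le m_g),\qquad h_i(x)=0\ \ (1\le i\le m_h), \tag{1.1}
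$$

where $x\in R^n$. The constraints are known exactly, while $\nabla F$ can only be sampled with a random error.

Ruszczyński [10] adapted the linearization method [9] to this setting by averaging the sampled gradients in a filter that runs on the same time scale as the iterates. His convergence theorem [10, Theorem 2] relies on Hager's Lipschitz stability theorem [6], on repeated use of Nurminski's convergence criterion [8], and on an estimate of a Liapunov function over many iterations. For its last step the reader is sent to [12]. We know of no other proof. The later analyses [5, 11] treat a fixed convex feasible set, which is not linearized, and [11] passes to a limiting differential inclusion. In [3] the steps and the averaging weights are separate sequences. The method of [2] has linearized constraints but no filter, and its proof combines estimates over intervals, a level-crossing argument and a separate argument against excursions.

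Our aim is to prove the whole theorem of [10] directly. Three observations make this possible.

* We solve the subproblem, for the purposes of the analysis, at the output of a noise-free copy of the filter. Weak duality then gives one-step estimates with errors of smaller order than the step. Continuity of the subproblem's solution in $x$ is not needed.
* With such estimates, convergence of a Liapunov sequence follows by inspecting the single step on which it crosses a level.
* The weights in the Liapunov function may vary over an open set, so each of its terms converges separately. This replaces all arguments about exit times and excursions.

The same proof gives a weaker condition on the filter gain. In particular, under the other assumptions of [10], any gain larger than the Lipschitz constant of $\nabla F$ suffices.

Several ingredients are borrowed. The three terms of the Liapunov function, the feasibility estimate, the splitting of the filter and the freezing of the multipliers all occur in [10]. The decomposition of the noise in Lemma 4 is of the kind studied in [13]. Inequality (5.5), and its combination with the objective, are familiar from momentum methods [4]. Level crossing is a classical device (see [8] and [2, Lemma 3.5]). Subtracting Liapunov sequences with different weights is used for inertial methods, for example in [1]. Everything we need is proved below, except the Kuhn–Tucker conditions for a convex quadratic program and the nonexpansiveness of the projection onto a closed convex set.

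Section 2 recalls the method. Sections 3 and 4 treat the subproblem and the iterates, and section 5 contains the theorem. Throughout, $|\cdot|$ is the Euclidean norm, "co" is the convex hull, and "wp1" means "with probability one".

## 2. The method and the assumptions

Put $c=(g_1,\dots,g_{m_g},h_1,\dots,h_{m_h})$, and let $\nabla c(x)$ be the matrix with columns $\nabla c_i(x)$. Fix $\kappa>0$ and define

$$
V(x)=\max\{0,\ g_1(x),\dots,g_{m_g}(x),\ |h_1(x)|,\dots,|h_{m_h}(x)|\},\qquad X_\kappa=\{x: V(x)\le\kappa\},
$$

$$
D(x)=\{d:\ c_i(x)+\langle\nabla c_i(x),d\rangle\le0\ \text{ for all } i,\ \text{ with equality for } i>m_g\}.
$$

The quadratic subproblem is

$$
\eta(x,z)=\min_{d\in D(x)}\Big[\langle z,d\rangle+\tfrac12|d|^2\Big]. \tag{2.1}
$$

Its solution $d(x,z)$ is the projection of $-z$ onto $D(x)$, so

$$
|d(x,z)-d(x,z')|\le|z-z'|. \tag{2.2}
$$

Given a gain $a>0$, steps $\tau_k$, and starting points $x^0\in X_\kappa$, $z^0\in R^n$, the method of [10] is

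$$
z^{k+1}=z^k+a\tau_k\big(\nabla F(x^k)+r^k-z^k\big),\qquad d^k=d(x^k,z^{k+1}), \tag{2.3}
$$

$$
x^{k+1}=\begin{cases}x^k+\tau_kd^k&\text{if this point lies in }X_\kappa,\\ x^k&\text{if it does not.}\end{cases} \tag{2.4}
$$

Here $r^k$ is the error of the sampled gradient. Let $X^*$ be the Kuhn–Tucker set of (1.1). We number the assumptions as in [10].

**(H1)** $F$ and $c$ are of class $C^1$.

**(H2)** $\nabla F$ and $\nabla c_i$ are Lipschitz on $R^n$, with constants $C_0$ and $L_i$ respectively.

**(H3)** $X_\kappa$ is bounded, and the sets $D(x)$, $x\in X_\kappa$, are nonempty and lie in one ball $\{|d|\le C\}$.

**(H4)** If $x\in X_\kappa$ and $d\in D(x)$, the vectors $\nabla c_i(x)$ with $c_i(x)+\langle\nabla c_i(x),d\rangle=0$ are linearly independent.

**(H5)** $F(X^*)$ has empty interior.

**(H6)** $\tau_k\ge0$, and $\tau_k\to0$ wp1.

**(H7)** $\sum_k\tau_k=\infty$ wp1.

**(H8)** For some $T>0$ the Kushner–Clark condition [7] holds:

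$$
\sigma_k:=\max\Big\{\Big|\sum_{i=k}^{l-1}\tau_ir^i\Big|:\ l\ge k,\ \sum_{i=k}^{l-1}\tau_i\le T\Big\}\to0\quad\text{wp1.}
$$

The nonemptiness in (H3) is implicit in [10], where it is needed to define the method and its constants. The last assumption, (H9), concerns the gain and is stated in section 5.

## 3. Properties of the quadratic subproblems

Let $x\in X_\kappa$. By the Kuhn–Tucker conditions, a vector $d\in D(x)$ solves (2.1) if and only if there is a vector $\lambda$, with $\lambda_i\ge0$ for $i\le m_g$, such that

$$
z+d+\nabla c(x)\lambda=0,\qquad \lambda_i\big(c_i(x)+\langle\nabla c_i(x),d\rangle\big)=0\quad\text{for all } i. \tag{3.1}
$$

By (H4) this vector is unique, and we call it $\lambda(x,z)$. The relation $x\in X^*$ means exactly that $0\in D(x)$ and that these conditions can be met with $d=0$ and $z=\nabla F(x)$.

**LEMMA 1.** *Let* (H1), (H3) *and* (H4) *hold.*

(a) *The multipliers $\lambda(x,z)$ are bounded when $x$ ranges over $X_\kappa$ and $z$ over a bounded set.*

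(b) *If $x^j\in X_\kappa$, $x^j\to x$, $z^j\to\nabla F(x)$ and $d(x^j,z^j)\to0$, then $x\in X^*$, and $\lambda(x^j,z^j)$ tends to the multiplier vector of* (1.1) *at $x$.*

**Proof.** (a) Suppose that $\lambda^j=\lambda(x^j,z^j)$ satisfies $|\lambda^j|\to\infty$, with $\{z^j\}$ bounded. By (H3) we may assume that $x^j\to x\in X_\kappa$, $d(x^j,z^j)\to d\in D(x)$ and $\lambda^j/|\lambda^j|\to\nu\ne0$. Divide (3.1) by $|\lambda^j|$ and pass to the limit. Then $\nabla c(x)\nu=0$, and $\nu_i=0$ whenever $c_i(x)+\langle\nabla c_i(x),d\rangle\neq0$. This contradicts (H4).

(b) In the limit, $0\in D(x)$. The multipliers are bounded by (a). Each of their accumulation points has the required signs and satisfies (3.1) with $d=0$, $z=\nabla F(x)$. By (H4) there is only one such vector. ∎

**LEMMA 2.** *Let* (H1), (H3) *and* (H4) *hold. Take $x,x'\in X_\kappa$ and $z,z'\in R^n$, and put $d=d(x,z)$, $\lambda=\lambda(x,z)$. Then*

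$$
\langle z+d,d\rangle=-\langle\nabla c(x)\lambda,d\rangle=\langle\lambda,c(x)\rangle=\eta(x,z)+\tfrac12|d|^2. \tag{3.2}
$$

*Moreover, with $b=z'-z+(\nabla c(x')-\nabla c(x))\lambda$,*

$$
\eta(x',z')-\eta(x,z)\ \ge\ \langle\lambda,c(x')-c(x)\rangle+\langle d,b\rangle-\tfrac12|b|^2. \tag{3.3}
$$

**Proof.** The first two equalities in (3.2) follow from the two parts of (3.1). The first and last expressions are equal by the definition of $\eta$.

For $d'=d(x',z')\in D(x')$ we have $\langle\lambda,c(x')\rangle+\langle\nabla c(x')\lambda,d'\rangle\le0$. Add this quantity to $\eta(x',z')$, and note that $z'+\nabla c(x')\lambda=b-d$ by (3.1). The result is

$$
\eta(x',z')\ \ge\ \langle\lambda,c(x')\rangle+\langle b-d,d'\rangle+\tfrac12|d'|^2\ \ge\ \langle\lambda,c(x')\rangle-\tfrac12|b-d|^2 .
$$

Subtracting $\eta(x,z)=\langle\lambda,c(x)\rangle-\frac12|d|^2$ gives (3.3). ∎

## 4. Some properties of the iterates and of the filter

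From now on we fix a sample path on which (H6)–(H8) hold, so the argument is deterministic. Put $K=C^2\sum_iL_i$. By (2.4), every $x^k$ lies in $X_\kappa$. We may therefore discard finitely many iterations, renumber the rest, and assume that for all $k$

$$
\tau_k\le1,\qquad a\tau_k\le1,\qquad K\tau_k\le\kappa,\qquad\tau_k\le T/2 .
$$

We use one standard fact twice. If $\theta_k\in[0,1]$, $\sum\theta_k=\infty$ and $\varepsilon_k\to0$, then

$$
0\le v_{k+1}\le(1-\theta_k)v_k+\theta_k\varepsilon_k\ \text{ for all }k\quad\Longrightarrow\quad v_k\to0. \tag{4.1}
$$

Indeed, for each $\varepsilon>0$ we eventually have $v_{k+1}-\varepsilon\le(1-\theta_k)(v_k-\varepsilon)$. Since $\prod_{k\ge j}(1-\theta_k)=0$ for every $j$, this gives $\limsup v_k\le\varepsilon$.

**LEMMA 3.** *Under* (H1)–(H3), (H6) *and* (H7), *we have $x^{k+1}=x^k+\tau_kd^k$ for all $k$, and $V(x^k)\to0$.*

**Proof.** By (H2) and (H3), the value $c_i(x^k+\tau_kd^k)$ differs by at most $K\tau_k^2$ from $c_i(x^k)+\tau_k\langle\nabla c_i(x^k),d^k\rangle$. Since $d^k\in D(x^k)$, the latter number is at most $(1-\tau_k)c_i(x^k)$, with equality for $i>m_g$. Hence

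$$
V(x^k+\tau_kd^k)\le(1-\tau_k)V(x^k)+\tau_k\cdot K\tau_k\le\kappa .
$$

So every step is accepted in (2.4), and (4.1) applies to $V(x^k)$. ∎

Let $Z_\kappa=\operatorname{co}\nabla F(X_\kappa)$, a bounded set. The noise-free copy of the filter is

$$
u^0=\nabla F(x^0),\qquad u^{k+1}=(1-a\tau_k)u^k+a\tau_k\nabla F(x^k). \tag{4.2}
$$

By convexity, $u^k\in Z_\kappa$ for all $k$.

**LEMMA 4.** *Under* (H6)–(H8), *we have $z^k-u^k\to0$.*

**Proof.** Cut the indices into consecutive blocks, closing each block as soon as its steps add up to at least $T/2$. The steps of a block then add up to at most $T$. Let $\bar r^k$ be the mean of the $r^i$, with weights $\tau_i$, over the block containing $k$, and put

$$
s^k=\sum_{i<k}\tau_i(r^i-\bar r^i).
$$

Complete blocks contribute nothing to this sum. If the block containing $k$ begins at $j$, then $|\bar r^k|\le2\sigma_j/T$ and $|s^k|\le2\sigma_j$. Thus $\bar r^k\to0$ and $s^k\to0$.

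By (2.3) and (4.2), the vectors $w^k=z^k-u^k-as^k$ satisfy

$$
w^{k+1}=(1-a\tau_k)w^k+a\tau_k(\bar r^k-as^k).
$$

Now (4.1) gives $|w^k|\to0$, and the claim follows. ∎

## 5. Convergence analysis

We first state the condition on the gain. Define

$$
C_*=\sup\Big\{\sum_iL_i\,|\lambda_i(x,z)|:\ x\in X_\kappa,\ z\in Z_\kappa\Big\},
$$

which is finite by Lemma 1(a). Let $C_\delta$ be the same supremum with $z$ ranging over the closed $\delta$-neighborhood of $Z_\kappa$. The assumption made in [10] is

**(H9)** $a>\frac12\big(C_\delta+\sqrt{C_\delta^2+C_0^2}\,\big)$ for some $\delta>0$.

It gives $a>C_\delta\ge C_*$, and so it implies the condition that we shall use:

**(H9′)** $a>\min(C_*,C_0)$.

Put

$$
p^k=d(x^k,u^k),\qquad\lambda^k=\lambda(x^k,u^k),\qquad\eta_k=\eta(x^k,u^k),\qquad e^k=\nabla F(x^k)-u^k .
$$

These sequences are bounded, by (H3) and Lemma 1(a). We write $o(\tau_k)$ for $\tau_k$ times a scalar or vector sequence that tends to zero.

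By (2.2) and Lemma 4,

$$
|d^k-p^k|\le|z^{k+1}-u^k|\le|z^{k+1}-u^{k+1}|+a\tau_k|e^k|\to0 .
$$

Together with Lemma 3 and (4.2), this gives

$$
x^{k+1}-x^k=\tau_kp^k+o(\tau_k),\qquad u^{k+1}-u^k=a\tau_ke^k. \tag{5.1}
$$

Since $\lambda_i^k\ge0$ for $i\le m_g$, Lemma 3 also gives

$$
\langle\lambda^k,c(x^k)\rangle\le V(x^k)\sum_i|\lambda_i^k|\to0. \tag{5.2}
$$

**LEMMA 5.** *Under* (H1)–(H4) *and* (H6)–(H8),

$$
F(x^{k+1})-F(x^k)\le\tau_k\big(\langle e^k,p^k\rangle-|p^k|^2\big)+o(\tau_k), \tag{5.3}
$$

$$
\eta_k-\eta_{k+1}\le\tau_k\big(C_*|p^k|^2-a\langle e^k,p^k\rangle\big)+o(\tau_k), \tag{5.4}
$$

$$
|e^{k+1}|^2-|e^k|^2\le\tau_k\big(C_0^2|p^k|^2/a-a|e^k|^2\big)+o(\tau_k). \tag{5.5}
$$

**Proof.** *Part 1.* By (H2) and (5.1), the left side of (5.3) equals $\tau_k\langle e^k+u^k,p^k\rangle+o(\tau_k)$. By (3.2), $\langle u^k,p^k\rangle=-|p^k|^2+\langle\lambda^k,c(x^k)\rangle$. Now (5.2) yields (5.3).

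*Part 2.* Apply (3.3) with $(x,z)=(x^k,u^k)$ and $(x',z')=(x^{k+1},u^{k+1})$. By (H2), (5.1) and (3.2), the first term on its right side is

$$
\tau_k\langle\nabla c(x^k)\lambda^k,p^k\rangle+o(\tau_k)=-\tau_k\langle\lambda^k,c(x^k)\rangle+o(\tau_k).
$$

By (5.2) this is bounded below by a term $o(\tau_k)$. Next, because $u^k\in Z_\kappa$,

$$
|b-a\tau_ke^k|\le C_*|x^{k+1}-x^k|=C_*\tau_k|p^k|+o(\tau_k).
$$

Hence $|b|^2=o(\tau_k)$ and $\langle p^k,b\rangle\ge\tau_k\big(a\langle e^k,p^k\rangle-C_*|p^k|^2\big)+o(\tau_k)$. This proves (5.4).

*Part 3.* We have $e^{k+1}=(1-a\tau_k)e^k+\nabla F(x^{k+1})-\nabla F(x^k)$, so

$$
|e^{k+1}|\le(1-a\tau_k)\,|e^k|+a\tau_k\cdot C_0|d^k|/a .
$$

Convexity of the square gives $|e^{k+1}|^2\le(1-a\tau_k)|e^k|^2+\tau_kC_0^2|d^k|^2/a$. Since $|d^k|^2-|p^k|^2\to0$, we obtain (5.5). ∎

**THEOREM.** *Let* (H1)–(H8) *hold, together with* (H9) *or merely* (H9′). *Then, wp1,*

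1° *every accumulation point of $\{x^k\}$ lies in $X^*$;*

2° *$z^k-\nabla F(x^k)\to0$;*

3° *$F(x^k)$ has a limit.*

**Proof.** *Part 1: the weights.* For $\alpha,\beta>0$ consider the bounded sequence

$$
W_k=F(x^k)-\alpha\eta_k+\beta|e^k|^2 .
$$

By Lemma 5, $W_{k+1}-W_k\le-\tau_k\psi(p^k,e^k)+o(\tau_k)$, where

$$
\psi(p,e)=(1-\alpha C_*-\beta C_0^2/a)\,|p|^2+(\alpha a-1)\langle e,p\rangle+\beta a\,|e|^2 .
$$

The set $A$ of positive pairs $(\alpha,\beta)$ for which $\psi$ is positive definite is open. It is also nonempty. If $a>C_*$, take $\alpha=1/a$ and $\beta$ small. If $a>C_0$, take $\beta=1/(2a)$ and $\alpha$ small, since at $\alpha=0$ we then have $2\psi=|p-e|^2+(1-C_0^2/a^2)|p|^2$.

Put $\varphi_k=|p^k|^2+|e^k|^2$. For each pair in $A$ there are $\gamma>0$ and $\varepsilon_k\to0$ such that

$$
W_{k+1}-W_k\le\tau_k(\varepsilon_k-\gamma\varphi_k). \tag{5.6}
$$

Note also that $\eta_k=\langle u^k,p^k\rangle+\frac12|p^k|^2$ tends to zero along any subsequence on which $\varphi_k$ does.

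*Part 2: $\{W_k\}$ converges for each pair in $A$.* Suppose not. By (H5) there is a level $\ell\notin F(X^*)$ with $\liminf W_k<\ell<\limsup W_k$. Then $W_k\le\ell<W_{k+1}$ for all $k$ in an infinite set $\mathscr K$. For these $k$, (5.6) forces

$$
\gamma\varphi_k<\varepsilon_k\qquad\text{and}\qquad0\le\ell-W_k<\tau_k\varepsilon_k .
$$

Along $\mathscr K$ we thus have $\varphi_k\to0$ and $W_k\to\ell$, and therefore $F(x^k)\to\ell$. Let $x$ be an accumulation point of $\{x^k\}_{k\in\mathscr K}$. Then $F(x)=\ell$, while Lemma 1(b), applied to the pairs $(x^k,u^k)$, gives $x\in X^*$. This contradicts the choice of $\ell$.

*Part 3: each term converges.* Since $A$ is open, it contains two pairs that differ only in $\alpha$, and two that differ only in $\beta$. Subtracting the corresponding sequences $W_k$ shows that $\eta_k$ and $|e^k|^2$ converge. Hence $F(x^k)$ converges, which is 3°.

We have $\liminf\varphi_k=0$, for otherwise (5.6) and (H7) would give $W_k\to-\infty$. So the limits of $\eta_k$ and $|e^k|^2$ are both zero. With Lemma 4 this proves 2°.

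Finally, $\frac12|p^k|^2=\langle\lambda^k,c(x^k)\rangle-\eta_k$ by (3.2), so $p^k\to0$ by (5.2). Lemma 1(b) now gives 1°. ∎

The statement of [10] about multipliers follows as well.

**COROLLARY.** *Under the assumptions of the theorem, wp1, along every subsequence with $x^k\to x^*$ the vectors $\lambda(x^k,z^k)$ tend to the multiplier vector of* (1.1) *at $x^*$.*

**Proof.** By (2.2), $|d(x^k,z^k)|\le|p^k|+|z^k-u^k|\to0$. Apply 2° and Lemma 1(b). ∎

**Remark.** The following example, which is not needed for the proof, shows that neither bound in (H9′) can be lowered by a constant factor. Let $0<a<1$, $\varepsilon>0$ and $\kappa=\varepsilon^2$. Write points of $R^3$ as $x=(y,t)$ with $y$ complex. Take

$$
F=\tfrac12|y|^2+at,\qquad h=\tfrac12|y|^2+t,
$$

with the constraint $h=0$ and the four affine constraints $|\operatorname{Re}y|\le\varepsilon$, $|\operatorname{Im}y|\le\varepsilon$. Then (H1)–(H5) hold, $X^*=\{0\}$ and $C_0=1$. The constants $L_i$ are $1$ for $h$ and $0$ for the other constraints. For $x\in X_\kappa$ and $z\in Z_\kappa$, the last coordinate of (3.1) shows that the multiplier of $h$ is $-a+O(\varepsilon^2)$ as $\varepsilon\to0$. Thus $C_*=a+O(\varepsilon^2)$.

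Put $\rho=\sqrt{a-a^2}$ and $\tau_k=1/(k+1)$. Starting from a feasible $x^0\ne0$ and any $z^0$, define

$$
d^k=(\mathrm i\rho y^k,\,-h(x^k)),\qquad x^{k+1}=x^k+\tau_kd^k,\qquad z^{k+1}=\big((a-\mathrm i\rho)y^k,\ a+h(x^k)\big).
$$

Then

$$
|y^{k+1}|^2=(1+\rho^2\tau_k^2)|y^k|^2,\qquad h(x^{k+1})=(1-\tau_k)h(x^k)+\tfrac12\rho^2\tau_k^2|y^k|^2 .
$$

If $|y^0|$ is small enough, it follows that $0<|y^0|\le|y^k|\le\varepsilon/2$, $x^k\in X_\kappa$, $d^k\in D(x^k)$ and $h(x^k)\to0$. Conditions (3.1) hold with multiplier $-a$ for $h$ and zero for the other constraints, so $d^k=d(x^k,z^{k+1})$. These sequences are therefore a run of the method with the errors

$$
r^k=(z^{k+1}-z^k)/(a\tau_k)+z^k-\nabla F(x^k).
$$

Since $(a-\mathrm i\rho)(a+\mathrm i\rho)=a$ and $\tau_{k-1}/\tau_k\to1$, we have $r^k\to0$, and (H8) holds. Yet $x^k$ stays away from $X^*$. Both $a/C_0$ and $a/C_*$ are arbitrarily close to one when $a$ is close to one and $\varepsilon$ is small.

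## 6. Conclusions

The convergence theorem of [10] and its corollary have been derived from weak duality, compactness and three one-step inequalities. Under (H1)–(H8) it suffices that the filter gain exceed either $C_*$ or $C_0$. The second bound does not involve the multipliers, which make the original bound hard to estimate. Assumption (H4) has served only to make the multipliers bounded and unique, and (H5) has been used once, to choose the level $\ell$.
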